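\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gap}{gap}

\title{Negative non-convergence regret in general-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret learners need not converge to a Nash equilibrium. In 2004, Bowling proposed that they should at least be paid for it: a no-regret algorithm has negative non-convergence regret if it either converges or does strictly better than every fixed strategy. His candidate, supported by experiments, was GIGA-WoLF. We show that no deterministic algorithm meets this criterion against arbitrary opponents, and that GIGA-WoLF meets a quantitative form of it against other learners. In every smooth game, if the opponents move no faster than gradient learners, its regret after $K$ rounds is at most $O(\sqrt K)$ minus a constant times the sum of the cubes of its best-response gaps. The exponent three is optimal. In every bimatrix game, against itself or projected gradient descent, the same bound holds with the fifth power of the Nash gap, and either the last iterate approaches the set of Nash equilibria or the step-weighted regret tends to $-\infty$. The algorithm needs no tuning.
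\end{abstract}

\section{Introduction}

Learning algorithms for repeated games are usually judged in two ways. The first is regret: in the long run, an agent should do as well as its best fixed strategy, whatever the others do \cite{cesa2006}. The second is convergence: when all the agents learn, their strategies should approach a Nash equilibrium. Regret is easy to control, for instance by projected gradient descent with step sizes $1/\sqrt k$, also called GIGA \cite{zinkevich2003}. Convergence is harder. Standard no-regret dynamics cycle already in zero-sum games \cite{mertikopoulos2018}, and in general-sum games broad classes of uncoupled dynamics must fail to converge \cite{hart2003}.

A cycle, however, need not be bad for the agents \cite{kleinberg2011}. An agent that reacts in time to a moving opponent can earn more than any fixed strategy, that is, its regret can be negative. Bowling \cite{bowling2004} turned this into a criterion, \emph{negative non-convergence regret} (NNR): an algorithm should be no-regret and, whenever its strategies do not converge, its regret should be negative. In the same paper he introduced GIGA-WoLF, which takes a convex combination of a gradient step and a slower auxiliary sequence. He proved that it is no-regret and that it converges against GIGA in two-player, two-action games. The NNR criterion was stated informally, on the basis of experiments with this algorithm. To our knowledge, it has been neither proved nor disproved since.

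Most later work concerns optimistic algorithms \cite{rakhlin2013,syrgkanis2015}. They combine no-regret with convergence in monotone or variationally stable games \cite{hsieh2021,cai2023}. For general games, the closest results are due to Anagnostides et al., who proved a dichotomy for the sum of the regrets \cite{anagnostides2022a} and then for the individual regrets in bimatrix games \cite[Th.~3.4]{anagnostides2022b}. The latter reads as follows. Fix $\varepsilon>0$ and let both agents run optimistic mirror descent, with a smooth regularizer and a constant step size $\eta=O(\varepsilon^2)$, for $K=\Omega(\varepsilon^{-4}\eta^{-2})$ rounds. Then either some iterate is an $O(\varepsilon)$-equilibrium, or both regrets are at most $-\Omega(\varepsilon^4\eta K)$. This does not give NNR. The step size is constant and depends on $\varepsilon$, and one good iterate does not imply convergence. Moreover, the gain per round is proportional to the step size, so it disappears with the vanishing step sizes that make the algorithm no-regret.

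In this paper we show that GIGA-WoLF has a gain per round that does not depend on the step size. With the usual step sizes $1/\sqrt k$, each round in which the agent is $\varepsilon$ away from a best response lowers its regret bound by a constant times $\varepsilon^3$. This holds for any number of opponents, running any algorithms, provided that they move slowly. In bimatrix games, each round that is $\varepsilon$ away from a Nash equilibrium lowers the bound by a constant times $\varepsilon^5$. In comparison with \cite{anagnostides2022b}, one no-regret algorithm serves all $\varepsilon$, the opponent may use plain gradient descent, the gain improves from $\varepsilon^6$ to $\varepsilon^5$, and we obtain a dichotomy for the last iterate. We also show that the exponent three is optimal, and that NNR against arbitrary opponents is impossible.

\section{Repeated games and regret}

Let $\mc I=\{1,\dots,n\}$ be the set of agents. Agent $i$ chooses a strategy $x_i\in\Omega_i\subset\RR^{d_i}$ and pays $J_i(\bs x)$, where $\bs x=(x_1,\dots,x_n)\in\bs\Omega=\prod_i\Omega_i$. We write $F_i=\nabla_{x_i}J_i$ and $F=(F_1,\dots,F_n)$. All norms are Euclidean.

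\begin{assumption}\label{ass_set}
Every $\Omega_i$ is a nonempty compact convex set of diameter at most $D$.
\end{assumption}

\begin{assumption}\label{ass_cost}
Every $J_i$ is convex and differentiable in $x_i$. On $\bs\Omega$, the mapping $F$ is $L$-Lipschitz continuous and $\norm{F_i}\le G$ for all $i$.
\end{assumption}

No relation between the costs is required. In particular, $F$ need not be monotone, and the mixed extension of any finite game is allowed. The distance from equilibrium is measured by
\[
\gap_i(\bs x)=\max_{u\in\Omega_i}\ip{F_i(\bs x)}{x_i-u},\qquad \gap(\bs x)=\sum_{i\in\mc I}\gap_i(\bs x).
\]
By convexity, agent $i$ cannot save more than $\gap_i(\bs x)$ by deviating, and the Nash equilibria are the zeros of $\gap$.

In round $k\ge1$, agent $i$ plays $x_i^k$ and then observes $g_i^k=F_i(\bs x^k)$. Its regret after $K$ rounds is
\[
R_i^K=\max_{u\in\Omega_i}R_i^K(u),\qquad R_i^K(u)=\sum_{k=1}^K\ip{g_i^k}{x_i^k-u}.
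\]
This is the usual external regret in a finite game, and an upper bound on it in general. An algorithm is \emph{no-regret} if $\limsup_K R_i^K/K\le0$ for every behavior of the opponents. We also use the regret weighted by the step sizes $\lambda_k=1/\sqrt k$,
\[
W_i^K=\max_{u\in\Omega_i}\sum_{k=1}^K\lambda_k\ip{g_i^k}{x_i^k-u}.
\]

\begin{remark}\label{rem_cce}
In a finite game, if $R_i^K<0$ for all $i$, then the average of the product distributions $x_1^k\otimes\dots\otimes x_n^k$, $k\le K$, is an exact coarse correlated equilibrium, in which every deviation is strictly worse. If $W_i^K<0$ for all $i$, the same is true of their average with weights $\lambda_k$.
\end{remark}

\section{GIGA-WoLF against slow opponents}

Algorithm \ref{algo} is the one of \cite{bowling2004}, stated on a general convex set. GIGA is the update $x_i^{k+1}=y_i^k$. Step sizes $\eta_i/\sqrt k$, with a different factor $\eta_i>0$ for each agent, are covered by rescaling the costs.

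\begin{algorithm}
\caption{GIGA-WoLF}\label{algo}
Initialization: $x_i^1,z_i^1\in\Omega_i$.\\
Round $k\ge1$: agent $i$ plays $x_i^k$, observes $g_i^k$ and computes
\begin{align*}
y_i^k&=\proj_{\Omega_i}(x_i^k-\lambda_kg_i^k),\\
z_i^{k+1}&=\proj_{\Omega_i}(z_i^k-\lambda_kg_i^k/3),\\
\delta_i^k&=\min\{1,\norm{z_i^{k+1}-z_i^k}/\norm{z_i^{k+1}-y_i^k}\}\qquad(\delta_i^k=1\text{ if }z_i^{k+1}=y_i^k),\\
x_i^{k+1}&=(1-\delta_i^k)y_i^k+\delta_i^kz_i^{k+1}.
\end{align*}
\end{algorithm}

Against arbitrary opponents, the algorithm has regret $O(\sqrt K)$ \cite{bowling2004}; see also Lemma \ref{lem_energy}. To obtain more, we ask that the feedback changes no faster than the step size.

\begin{assumption}\label{ass_slow}
There is $M>0$ such that $\norm{g_i^{k+1}-g_i^k}\le M\lambda_k$ for all $k\ge1$.
\end{assumption}

Since $F$ is Lipschitz continuous, this holds whenever every agent moves by $O(\lambda_k)$ in round $k$. Examples are Algorithm \ref{algo}, GIGA, multiplicative weights and their optimistic variants, with step sizes $O(1/\sqrt k)$. An agent with much larger steps could simply track such opponents, but the agents cannot all be faster than each other. Our first result needs no such advantage.

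\begin{theorem}\label{theo_one}
Let Assumptions \ref{ass_set} and \ref{ass_cost} hold. Let agent $i$ run Algorithm \ref{algo}, with feedback that satisfies Assumption \ref{ass_slow}. Then there are $c,C>0$, depending only on $D$, $G$ and $M$, such that for all $K\ge1$
\begin{equation}\label{eq_one}
R_i^K\le C\sqrt K-c\sum_{k=1}^K\gap_i(\bs x^k)^3,\qquad
W_i^K\le C-c\sum_{k=1}^K\lambda_k\gap_i(\bs x^k)^3.
\end{equation}
Moreover, $\gap_i(\bs x^k)\to0$ or $W_i^K\to-\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_one}.
\end{proof}

The proof has two parts. First, we measure the distance to the comparator at the auxiliary sequence, and extract from the convex combination a negative term that involves the distance between the two sequences. This technique is used for relaxed forward--backward algorithms in \cite[Th.~1]{malitsky2020} and \cite[Th.~2]{franci2020}. For Algorithm \ref{algo}, the negative term is $\norm{z_i^{k+1}-z_i^k}\norm{x_i^k-z_i^k}$, which is of first order in $\lambda_k$ as long as the two sequences stay apart. Second, we construct a potential which shows that the sequences cannot stay together, or the auxiliary one stop at no cost, unless the agent is close to a best response.

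\section{Games between learners}

Theorem \ref{theo_one} involves only the agent's own gap. To reach a Nash equilibrium, we show that an agent is also paid when its opponent is not best responding. For this we use one more property of finite games.

\begin{assumption}\label{ass_affine}
Every $J_i$ is affine in $x_i$, that is, $F_i$ does not depend on $x_i$.
\end{assumption}

\begin{theorem}\label{theo_two}
Let Assumptions \ref{ass_set}, \ref{ass_cost} and \ref{ass_affine} hold, and fix $j\in\mc I$. Let every agent $i\ne j$ run Algorithm \ref{algo}, and let agent $j$ run Algorithm \ref{algo} or GIGA. Then there are $c,C>0$, depending only on $D$, $G$, $L$ and $n$, such that for all $K\ge1$
\begin{equation}\label{eq_two}
\sum_{i\ne j}R_i^K\le C\sqrt K-c\sum_{k=1}^K\gap(\bs x^k)^5,\qquad
\sum_{i\ne j}W_i^K\le C-c\sum_{k=1}^K\lambda_k\gap(\bs x^k)^5.
\end{equation}
Moreover, $\bs x^k$ approaches the set of Nash equilibria or $\sum_{i\ne j}W_i^K\to-\infty$.
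\end{theorem}
\begin{proof}
See Appendix \ref{app_two}.
\end{proof}

In self-play, \eqref{eq_two} holds for every $j$, including the agent with the smallest regret. Hence, once a right-hand side is negative, at least two agents have negative regret. One cannot ask for three, because agents with constant costs can be added to any game. For $n=2$, we obtain the following form of NNR. Its finiteness condition holds for almost all finite games \cite{harsanyi1973}.

\begin{corollary}\label{cor_nnr}
In a bimatrix game, let agent $1$ run Algorithm \ref{algo} and let agent $2$ run Algorithm \ref{algo} or GIGA.
\begin{enumerate}
\item There is $C>0$ such that, for all $K\ge1$ and $\varepsilon>0$, either $R_1^K<0$, or $\gap(\bs x^k)\le\varepsilon$ in all but $C\sqrt K/\varepsilon^5$ of the first $K$ rounds.
\item Suppose that the game has finitely many Nash equilibria. If $\bs x^k$ does not converge to one of them, then $W_1^K\to-\infty$, and $\liminf_K R_1^K(u)/K^\beta=-\infty$ for every $u\in\Omega_1$ and $\beta\in[0,1/2)$.
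\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq_two}. For the second, the cluster points of the bounded sequence $(\bs x^k)$ form a connected set, because $\bs x^{k+1}-\bs x^k\to0$. If the sequence approaches a finite set, it therefore converges. Otherwise, $W_1^K\to-\infty$ by Theorem \ref{theo_two}. Summation by parts gives
\[
W_1^K\ge\lambda_KR_1^K(u)+\sum_{k<K}(\lambda_k-\lambda_{k+1})R_1^k(u),
\]
and $0\le\lambda_k-\lambda_{k+1}\le k^{-3/2}$. If $R_1^k(u)/k^\beta$ were bounded below, so would be $W_1^K$.
\end{proof}

By Remark \ref{rem_cce}, self-play in such a game either converges to a Nash equilibrium, or its weighted average is an exact coarse correlated equilibrium in every round from some finite time on.

\begin{remark}\label{rem_const}
To compare with \cite{anagnostides2022b} in their setting, let both agents use a constant step size $\lambda\le1$. The same proof gives
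\[
R_1^K\le C/\lambda+C\lambda^3K-c\sum_{k=1}^K\gap(\bs x^k)^5.
\]
If $\varepsilon$ is small, $\lambda=\varepsilon^2$ and all gaps exceed $\varepsilon$, then $R_1^K\le-\Omega(\varepsilon^5K)$ after $O(\varepsilon^{-7})$ rounds. The bound in \cite[Th.~3.4]{anagnostides2022b} is $-\Omega(\varepsilon^6K)$ after $O(\varepsilon^{-8})$ rounds.
\end{remark}

For the total regret in self-play, the exponent is smaller and Assumption \ref{ass_affine} is not needed.

\begin{theorem}\label{theo_sum}
Let Assumptions \ref{ass_set} and \ref{ass_cost} hold, and let all agents run Algorithm \ref{algo}. Then \eqref{eq_two} holds with the sums over all $i\in\mc I$ on the left and with the exponent $2$ in place of $5$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_two}.
\end{proof}

\section{Two limiting examples}

We now show that the form of Theorem \ref{theo_one} cannot be improved. In both examples, the learner pays $\ip{g^k}{x^k}$ and an opponent picks $g^k$ in a fixed box. We drop the index of the agent.

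\subsection{Arbitrary opponents}

Call an algorithm deterministic if its (mixed) strategy $x^k$ is a function of $g^1,\dots,g^{k-1}$. The next result applies to every learner with at least four actions.

\begin{theorem}\label{theo_imp}
Let $\Omega$ be a compact convex set of dimension at least three. For every deterministic no-regret algorithm on $\Omega$, there is a bounded sequence $(g^k)$ such that $R^K\ge0$ for all $K$, $R^K\to+\infty$, and $(x^k)$ does not converge. If the algorithm satisfies $\norm{x^{k+1}-x^k}\le v\lambda_k$ for some $v>0$, then this sequence satisfies Assumption \ref{ass_slow} and the gap of the learner does not tend to zero.
\end{theorem}
\begin{proof}
See Appendix \ref{app_imp}.
\end{proof}

Thus, no such algorithm has NNR against all opponents, and $W_i^K$ cannot be replaced by $R_i^K$ in the last sentence of Theorem \ref{theo_one}.

\subsection{The exponent three is optimal}

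Let $\Omega=[-1,1]$ and consider any learner with $|x^{k+1}-x^k|\le v\lambda_k|g^k|$. Algorithm \ref{algo} has this property with $v=4/3$. Given $\varepsilon\in(0,1]$ and $K\ge\varepsilon^{-2}$, let $g^k=\varepsilon\sin(k/(\varepsilon\sqrt K))$ for $k\le K$ and $g^k=g^K$ afterwards. Then we can take $D=2$ and $G=M=1$. For $k\le K$, the partial sums $S_k=g^1+\dots+g^k$ satisfy $|S_k|\le\pi\varepsilon^2\sqrt K$. Summation by parts gives
\[
R^K=|S_K|+\sum_{k\le K}g^kx^k\ge-\sum_{k<K}|S_k|\,|x^{k+1}-x^k|\ge-2\pi v\varepsilon^3K.
\]
The gap in round $k$ is $g^kx^k+|g^k|$, and $K^{-1}\sum_{k\le K}|g^k|\to2\varepsilon/\pi$ as $K\to\infty$. Hence, for small $\varepsilon$ and large $K$, the average gap is at least $\varepsilon/2$. If the first bound in \eqref{eq_one} held with an exponent $p\in[1,3)$, then Jensen's inequality and $K\to\infty$ would give $c(\varepsilon/2)^p\le2\pi v\varepsilon^3$. This is false for small $\varepsilon$.

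\section{Conclusion}

Negative non-convergence regret is impossible against arbitrary opponents. Between learners, GIGA-WoLF attains it in the sense of Corollary \ref{cor_nnr}: any failure to converge drives the weighted regret to $-\infty$, and the unweighted regret is negative unless all but $O(\sqrt K)$ rounds are near equilibrium. These exceptional rounds are unavoidable against general slow opponents. We do not know whether they can be removed in self-play, nor whether the exponent five is optimal.

\appendices

\section{Preliminary results}

Let $\Omega\subset\RR^d$ be a nonempty compact convex set of diameter at most $D$, and write $\proj=\proj_\Omega$. We use three standard facts \cite{bauschke2011}. First, $p=\proj(b)$ if and only if $p\in\Omega$ and
\begin{equation}\label{eq_proj}
\ip{b-p}{u-p}\le0\quad\text{for all }u\in\Omega.
\end{equation}
Second, $\proj$ and $\mathrm{Id}-\proj$ are nonexpansive. Third, $\frac12\operatorname{dist}(\cdot,\Omega)^2$ is convex, with gradient $\mathrm{Id}-\proj$. For $v\in\Omega$ and $a\in\RR^d$, let
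\[
q(v,a)=\proj(v+a)-v,\qquad H(v,a)=\max_{u\in\Omega}\big\{\ip{a}{u-v}-\tfrac12\norm{u-v}^2\big\}.
\]
The function $H$ is the regularized gap function of \cite{fukushima1992}. The following properties are known; we prove them for completeness.

\begin{lemma}\label{lem_proj}
Let $v,v'\in\Omega$, $a,a'\in\RR^d$, $q=q(v,a)$ and $e=\norm{a'-a}$. Then:
\begin{enumerate}
\item[(i)] $\frac12\norm q^2\le H(v,a)=\ip aq-\frac12\norm q^2\le D\norm a$;
\item[(ii)] $\norm{q(v',a')-q}\le\norm{v'-v}+e$;
\item[(iii)] $H(v',a')\le H(v,a)+\ip{q-a}{v'-v}+(\norm q+\norm{v'-v})e+\frac12e^2$;
\item[(iv)] $t\norm q\le\norm{q(v,ta)}\le\norm q$ for $t\in[0,1]$;
\item[(v)] for $t\ge0$, we have $v+q=\proj(v+q+t(a-q))$, $\norm{q(v,ta)-q}\le|t-1|\norm q$ and $H(v,ta)\le\max\{1,t^2\}H(v,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The maximum is attained at $u=v+q$, and \eqref{eq_proj} with $u=v$ gives $\ip aq\ge\norm q^2$.

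(ii) Use the nonexpansiveness of $\mathrm{Id}-\proj$ to change $v$, and that of $\proj$ to change $a$.

(iii) We have $H(v,a)=\frac12\norm a^2-\frac12\operatorname{dist}(v+a,\Omega)^2$. Hence $H$ is concave in $v$, with gradient $q-a$, and its gradient in $a$ is $q$, which is $1$-Lipschitz. Change first $v$ and then $a$, and use (ii).

(iv) Let $q_t=q(v,ta)$. By \eqref{eq_proj}, $t\ip{a-q}{q_t-q}\le0$ and $\ip{ta-q_t}{q-q_t}\le0$. The sum is $\ip{q_t-tq}{q_t-q}\le0$, which implies $(\norm{q_t}-t\norm q)(\norm{q_t}-\norm q)\le0$.

(v) The first claim follows from \eqref{eq_proj}, and the second from the first by nonexpansiveness. For $t\ge1$, the last claim follows by replacing $u$ with $v+(u-v)/t\in\Omega$ in the definition of $H$. For $t\le1$, it follows from $\ip{a}{q_t}\ge\ip{ta}{q_t}$.
\end{proof}

\begin{lemma}\label{lem_seq}
Let $\lambda_k=1/\sqrt k$.
\begin{enumerate}
\item[(i)] Suppose that $|b_k|\le C$ and $0\le E_k\le C$ for all $k$, and that $\lambda_kb_k\le E_k-E_{k+1}+C\lambda_k^4$ for $k\ge k_0$. Then $\sum_{k\le K}\lambda_kb_k\le C'$ and $\sum_{k\le K}b_k\le C'\sqrt K$ for all $K$, where $C'$ depends only on $C$ and $k_0$.
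\item[(ii)] Suppose that $b_k\ge0$, $|b_{k+1}-b_k|\le C\lambda_k$ and $\sum_k\lambda_kb_k^p<\infty$ for some $p>0$. Then $b_k\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first bound follows by telescoping. For the second, divide by $\lambda_k$ and note that $\sum_{k=k_0}^K\sqrt k\,(E_k-E_{k+1})\le C\sqrt K$, by summation by parts, and that $\sum_k\lambda_k^3<\infty$.

(ii) If $b_k\ge2\varepsilon$, then $b_l\ge\varepsilon$ for all $l\ge k$ such that $\lambda_k+\dots+\lambda_{l-1}\le\varepsilon/C$. These indices have total weight at least $\varepsilon/C$, so $\sum_{l\ge k}\lambda_lb_l^p\ge\varepsilon^{p+1}/C$. This can happen only for finitely many $k$.
\end{proof}

\section{One round of Algorithm \ref{algo}}

In this appendix we fix an agent and a round, drop both indices, and mark the next round by a superscript $+$. We only use $0<\lambda\le1$ and $\norm g\le G$, and we do not optimize the constants. Let
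\[
s=-\lambda g,\qquad \alpha=y-x,\qquad \zeta=z^+-z,\qquad w=x-z.
\]
By \eqref{eq_proj}, for all $u\in\Omega$,
\begin{equation}\label{eq_vi}
\ip{s-\alpha}{u-y}\le0,\qquad\ip{s-3\zeta}{u-z^+}\le0.
\end{equation}
In particular,
\[
A:=\ip s\alpha\ge\norm\alpha^2,\qquad Z:=\ip s\zeta\ge3\norm\zeta^2,\qquad N:=\ip{s-3\zeta}{z^+-y}\ge0.
\]
The choice of $\delta$ gives
\begin{equation}\label{eq_relax}
\norm{x^+-y}\le\norm\zeta,\qquad\norm{w^+}=\max\{\norm{y-z^+}-\norm\zeta,0\}.
\end{equation}
We define the residual $\rho\ge0$ and the dissipation $\mc D\ge0$ by
\[
\lambda^2\rho^2=A+3Z,\qquad\mc D=\norm\zeta\norm w+N.
\]
Finally, let $\Gamma(v,g)=\max_{u\in\Omega}\ip g{v-u}$, so that the gap of the agent is $\Gamma(x,g)$. For $v,v'\in\Omega$ and $\norm g,\norm{g'}\le G$, we have $0\le\Gamma(v,g)\le GD$ and
\begin{equation}\label{eq_gamma}
|\Gamma(v',g')-\Gamma(v,g)|\le G\norm{v'-v}+D\norm{g'-g}.
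\end{equation}

\begin{lemma}\label{lem_res}
We have $\ip s{x^+-x}\ge A-Z$, and:
\begin{enumerate}
\item[(i)] $\rho\le2G$, $\norm{x^+-x}\le2\lambda\rho$ and $\norm{z^+-z}\le\lambda\rho$;
\item[(ii)] $\Gamma(x,g)\le(G+D)\rho$ and $\Gamma(z,g)\le(G+D)\rho$;
\item[(iii)] $\lambda\rho^2\le\ip g{x-x^+}+4\ip g{z-z^+}$.
\end{enumerate}
Claims (i)--(iii) also hold for GIGA, if we set $z=x$ in every round and $\lambda^2\rho^2=A$.
\end{lemma}
\begin{proof}
Since $x^+-y=\delta(z^+-y)$, we have $\ip s{x^+-y}=\delta N+3\ip\zeta{x^+-y}\ge-3\norm\zeta^2\ge-Z$. This proves the first claim, and adding $4Z$ to both of its sides proves (iii). Claim (i) follows from \eqref{eq_relax} and from
\[
A\le\norm s^2,\qquad 3Z\le\norm s^2,\qquad\norm\alpha\le\lambda\rho,\qquad3\norm\zeta\le\lambda\rho.
\]
By \eqref{eq_vi}, $\ip s{u-x}\le\ip s\alpha+\ip\alpha{u-y}\le(G+D)\norm\alpha$, and in the same way $\ip s{u-z}\le(G+3D)\norm\zeta$. This gives (ii). For GIGA, $x^+=y$ and the bounds on $\alpha$ suffice.
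\end{proof}

\begin{lemma}\label{lem_energy}
For $u\in\Omega$, let $V=\frac32\norm{z-u}^2+\frac34\norm w^2$. Then
\[
\lambda\ip g{x-u}\le V-V^++A-\tfrac12\mc D.
\]
\end{lemma}
\begin{proof}
Let $\hat w=y-z^+=w+\alpha-\zeta$. Comparing the coefficients of $s$, $\alpha$ and $\zeta$ shows that
\[
\ip s{u-y}=\ip{s-3\zeta}{u-z^+}+\tfrac32\ip{s-\alpha}{z^+-y}-\tfrac12N+3\ip\zeta{u-z^+}-\tfrac32\ip{\alpha-\zeta}{\hat w}.
\]
The first two terms are nonpositive by \eqref{eq_vi}. The sum of the last two is
\[
\tfrac32\big(\norm{z-u}^2-\norm{z^+-u}^2-\norm\zeta^2\big)+\tfrac34\big(\norm w^2-\norm{\hat w}^2-\norm{\alpha-\zeta}^2\big).
\]
By \eqref{eq_relax} and $\norm{\hat w}\ge\norm w-\norm{\alpha-\zeta}$,
\[
\norm{\hat w}^2-\norm{w^+}^2\ge2\norm\zeta\norm{\hat w}-\norm\zeta^2\ge2\norm\zeta\norm w-2\norm\zeta^2-\norm{\alpha-\zeta}^2.
\]
Hence $\ip s{u-y}\le V-V^+-\frac32\norm\zeta\norm w-\frac12N$. It remains to add $\ip s{y-x}=A$.
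\end{proof}

Since $A\le\lambda^2G^2$ and $V\le\frac94D^2$, Lemma \ref{lem_energy} gives $R^K\le(\frac94D^2+2G^2)\sqrt K$ for arbitrary feedback. To exploit the term $\mc D$, we must bound it from below in terms of $\rho$. This is impossible in a single round, since $w$ may vanish. We therefore use the potential
\[
\Phi(x,z,a)=\tfrac12m^2+4H(z,a)+\gamma H(x,a),\qquad m=\min\{\norm{x-z-q(z,a)},\,2\norm{q(z,a)}\},
\]
where $\gamma=1/104$. The vector $a$ will be a gradient step much longer than $s$.

\begin{lemma}\label{lem_scale}
We have $0\le\Phi(x,z,a)\le9D\norm a$, and $\Phi(x,z,ta)\le(1+6|t-1|)\Phi(x,z,a)$ for $t\in[0,2]$.
\end{lemma}
\begin{proof}
Let $Q=\norm{q(z,a)}$. By Lemma \ref{lem_proj}(i), $\frac12m^2\le2Q^2\le4H(z,a)$, which gives the first claim. Now replace $a$ with $ta$ and use Lemma \ref{lem_proj}(v). The terms in $H$ grow at most by the factor $1+3|t-1|$. The quantity $m$ grows by at most $2|t-1|Q$, so $\frac12m^2$ grows by at most $6|t-1|Q^2\le3|t-1|\Phi(x,z,a)$.
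\end{proof}

\begin{lemma}\label{lem_key}
Let $0<\theta\le1/36$, $a=s/\theta$, $a^+\in\RR^d$ and $e=\norm{a^+-a}$. Then, with $c_0=10^{-3}$,
\[
\Phi(x^+,z^+,a^+)\le(1-c_0\theta)\Phi(x,z,a)-\frac{c_0\lambda^2\rho^2}{\theta}+13\mc D+\frac{510e^2}\theta.
\]
\end{lemma}
\begin{proof}
Write $\Phi,m$ for the values at $(x,z,a)$ and $\Phi^+,m^+$ for those at $(x^+,z^+,a^+)$. Let
\[
q=q(z,a),\quad p=z+q,\quad Q=\norm q,\quad U=\norm{q(x,a)},\quad S=3\norm\zeta/\theta.
\]
Since $\zeta=q(z,\theta a/3)$ and $\alpha=q(x,\theta a)$, Lemma \ref{lem_proj}(iv) and $Z\ge3\norm\zeta^2$ give
\begin{equation}\label{eq_basic}
\norm\zeta\le Q\le S,\qquad\norm\alpha\le U,\qquad\theta S^2\le3Z/\theta.
\end{equation}

\emph{Step 1: the term $m$.} Let $\omega=\min\{\norm w,Q\}$ and $b=2\omega-Q+\frac23S$. We claim that
\begin{equation}\label{eq_m}
m^+\le m+\theta b+2e.
\end{equation}
Suppose first that $\norm{w-q}\le2Q$, so that $m=\norm{w-q}$. By Lemma \ref{lem_proj}(v), $p=\proj(p+\theta(a-q))$. Since $y=\proj(x+\theta a)$,
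\[
\norm{y-p}\le\norm{w-(1-\theta)q}\le m+\theta(\norm w-m)\le m+\theta(2\omega-Q),
\]
where the last step uses $m\ge|\norm w-Q|$. The point $p^+=\proj(z^++a^+)$ satisfies $\norm{p^+-p}\le\norm\zeta+e$. By \eqref{eq_relax},
\[
m^+\le\norm{x^+-p^+}\le\norm{y-p}+2\norm\zeta+e,
\]
and \eqref{eq_m} follows from $2\norm\zeta=\frac23\theta S$. Suppose now that $\norm{w-q}>2Q$. Then $m=2Q$ and $\omega=Q$. By Lemma \ref{lem_proj}(ii), $m^+\le2(Q+\norm\zeta+e)$, which again implies \eqref{eq_m}.

In both cases $|m-Q|\le\omega$ and $|b|\le\frac53S$. Therefore
\[
mb\le Qb+\tfrac53\omega S\le-Q^2+\tfrac23QS+4S\norm w.
\]
Squaring \eqref{eq_m} and using $m\le2S$ and $\theta S=3\norm\zeta$, we get
\begin{equation}\label{eq_msq}
\tfrac12(m^+)^2-\tfrac12m^2\le\theta\big(\tfrac23QS-Q^2\big)+12\norm\zeta\norm w+3\theta^2S^2+4Se+4e^2.
\end{equation}

\emph{Step 2: the term $H(z,a)$.} By Lemma \ref{lem_proj}(iii) and \eqref{eq_basic},
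\[
H(z^+,a^+)-H(z,a)\le-Z/\theta+\tfrac13\theta QS+2Se+\tfrac12e^2.
\]
Add four times this inequality to \eqref{eq_msq}. We have $\theta(2QS-Q^2)\le\theta S^2\le3Z/\theta$ and $3\theta^2S^2\le Z/(4\theta)$. Hence $\frac12m^2+4H(z,a)$ increases by at most
\begin{equation}\label{eq_zpart}
-\frac{3Z}{4\theta}+12\norm\zeta\norm w+12Se+6e^2.
\end{equation}

\emph{Step 3: the term $H(x,a)$.} Let $\tilde p=x+q(x,a)$, so that $\norm{\tilde p-y}\le2U$. By \eqref{eq_vi},
\[
\ip s{q(x,a)}=A+N+\ip{s-3\zeta}{\tilde p-z^+}+3\ip\zeta{\tilde p-y}\le A+N+2\theta SU.
\]
With Lemma \ref{lem_proj}(i), $2SU-\frac12U^2\le2S^2$ and \eqref{eq_basic}, this gives
\begin{equation}\label{eq_U}
\tfrac12\theta U^2\le\theta H(x,a)\le A+N+6Z/\theta.
\end{equation}
By Lemma \ref{lem_proj}(iii), the first claim of Lemma \ref{lem_res} and Young's inequality,
\begin{align}
H(x^+,a^+)-H(x,a)&\le\frac{Z-A}\theta+U(\norm\alpha+\norm\zeta)+(2U+S)e+\tfrac12e^2\nonumber\\
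&\le-\frac A{2\theta}+\frac{7Z}{6\theta}+2\theta U^2+Se+\frac{2e^2}\theta\nonumber\\
&\le-\frac A{4\theta}+\frac{26Z}\theta+4N+Se+\frac{2e^2}\theta.\label{eq_xpart}
\end{align}
The last line uses \eqref{eq_U} and $4A\le A/(4\theta)$. Now add $\gamma$ times \eqref{eq_xpart} to \eqref{eq_zpart}. Since $26\gamma=\frac14$ and $13Se\le\theta S^2/12+507e^2/\theta\le Z/(4\theta)+507e^2/\theta$, we obtain
\begin{equation}\label{eq_dec}
\Phi^+-\Phi\le-\frac{Z+\gamma A}{4\theta}+12\mc D+\frac{510e^2}\theta.
\end{equation}

\emph{Step 4: contraction.} By \eqref{eq_vi} and \eqref{eq_basic},
\[
\theta H(z,a)\le\ip sq\le Z+3\ip\zeta{p-z^+}\le Z+2\theta S^2\le7Z/\theta.
\]
Also $\frac12\theta m^2\le2\theta S^2\le6Z/\theta$. Together with \eqref{eq_U}, this shows that $\theta\Phi\le35(Z+\gamma A)/\theta+N$. Moreover, $\lambda^2\rho^2\le104(Z+\gamma A)$. Therefore
\[
\frac{Z+\gamma A}{4\theta}\ge\frac{\theta\Phi-N}{280}+\frac{\lambda^2\rho^2}{832\,\theta},
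\]
and the claim follows from \eqref{eq_dec}.
\end{proof}

\section{Proof of Theorem \ref{theo_one}}\label{app_one}

We restore the index of the round, and let $\mu_k=\norm{g^{k+1}-g^k}/\lambda_k$, $c_1=c_0/28$ and $k_0=c_1^{-2}$. The next lemma combines the two potentials. The sequence $(\sigma_k)$ appears only in the analysis, so it may depend on the trajectory.

\begin{lemma}\label{lem_master}
Let an agent run Algorithm \ref{algo} with $\mu_k\le M$. Let $\sigma_k\in[0,1]$ satisfy $|\sigma_{k+1}-\sigma_k|\le c_1\lambda_k$. Then, for every $u\in\Omega$, there are $E_k\in[0,C]$ such that for all $k\ge k_0$
\[
\lambda_k\ip{g^k}{x^k-u}\le E_k-E_{k+1}-\lambda_k\big(c_1\sigma_k\rho_k^2-76\sigma_k^3\mu_k^2\big)+C\lambda_k^4,
\]
where $C$ depends only on $D$, $G$ and $M$.
\end{lemma}
\begin{proof}
Let $\tau_k=\sigma_k+\lambda_k/c_1$, $\theta_k=\lambda_k/\tau_k\le c_1$ and $\Phi_k=\Phi(x^k,z^k,-\tau_kg^k)$. For $k\ge k_0$ we have $\lambda_k-\lambda_{k+1}\le\lambda_k/k\le c_1^2\lambda_k$. Hence
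\[
|\tau_{k+1}/\tau_k-1|\le2c_1\theta_k\le c_0\theta_k/6,
\]
and Lemma \ref{lem_scale} gives $\Phi_{k+1}\le(1+c_0\theta_k)\Phi(x^{k+1},z^{k+1},-\tau_kg^{k+1})$. Apply Lemma \ref{lem_key} with $\theta=\theta_k$ and $a^+=-\tau_kg^{k+1}$, so that $e=\tau_k\lambda_k\mu_k$. Since $(1+c_0\theta_k)(1-c_0\theta_k)\le1$,
\[
\Phi_{k+1}\le\Phi_k-c_0\lambda_k\tau_k\rho_k^2+14\mc D_k+520\lambda_k\tau_k^3\mu_k^2.
\]
Divide by $28$ and add to Lemma \ref{lem_energy}, in which $A_k\le\lambda_k^2\rho_k^2$. The terms in $\mc D_k$ cancel. With $E_k=V_k+\Phi_k/28$, which is bounded by Lemma \ref{lem_scale}, we get
\[
\lambda_k\ip{g^k}{x^k-u}\le E_k-E_{k+1}-\lambda_k(c_1\tau_k-\lambda_k)\rho_k^2+19\lambda_k\tau_k^3\mu_k^2.
\]
Finally, $c_1\tau_k-\lambda_k=c_1\sigma_k$ and $\tau_k^3\le4\sigma_k^3+4\lambda_k^3/c_1^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_one}]
Let $\Gamma_k=\Gamma(x^k,g^k)=\gap_i(\bs x^k)$. By \eqref{eq_gamma} and Lemma \ref{lem_res}(i),
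\begin{equation}\label{eq_lip}
|\Gamma_{k+1}-\Gamma_k|\le(4G^2+DM)\lambda_k.
\end{equation}
Thus, for small $\kappa>0$, the sequence $\sigma_k=\kappa\Gamma_k$ is admissible in Lemma \ref{lem_master}. By Lemma \ref{lem_res}(ii),
\[
c_1\sigma_k\rho_k^2-76\sigma_k^3\mu_k^2\ge\Big(\frac{c_1\kappa}{(G+D)^2}-76M^2\kappa^3\Big)\Gamma_k^3=:c\,\Gamma_k^3.
\]
We fix $\kappa$, depending only on $D$, $G$ and $M$, so that $c>0$. Now apply Lemma \ref{lem_seq}(i) to $b_k=\ip{g^k}{x^k-u}+c\Gamma_k^3$. The constants do not depend on $u$, so maximizing over $u$ gives \eqref{eq_one}. If $W_i^K$ does not tend to $-\infty$, then $\sum_k\lambda_k\Gamma_k^3<\infty$ by \eqref{eq_one}, and $\Gamma_k\to0$ by \eqref{eq_lip} and Lemma \ref{lem_seq}(ii).
\end{proof}

\section{Proofs of Theorems \ref{theo_two} and \ref{theo_sum}}\label{app_two}

Let $\rho_{i,k}$ and $\mu_{i,k}$ be the quantities above for agent $i$. In both theorems, Lemma \ref{lem_res}(i) gives
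\begin{equation}\label{eq_mu}
\sum_{i\in\mc I}\mu_{i,k}^2\le4L^2\sum_{i\in\mc I}\rho_{i,k}^2\le16nL^2G^2.
\end{equation}
In particular, Assumption \ref{ass_slow} and \eqref{eq_lip} hold for every agent.

\begin{proof}[Proof of Theorem \ref{theo_two}]
Here $C$ denotes constants that depend only on $D$, $G$, $L$ and $n$, and may change from line to line. Let
\[
r_k^2=\sum_{i\ne j}\rho_{i,k}^2,\qquad\nu_k=\rho_{j,k},\qquad P_k=\Gamma(x_j^k,g_j^k)+4\Gamma(z_j^k,g_j^k).
\]
These sequences are bounded by $C$, and $\gap_j(\bs x^k)\le P_k\le C\nu_k$ by Lemma \ref{lem_res}(ii). By Assumption \ref{ass_affine}, $\norm{g_j^{k+1}-g_j^k}\le2L\lambda_kr_k$. Since $\Gamma(v',g)-\Gamma(v,g)=\ip g{v'-v}$, Lemma \ref{lem_res} and \eqref{eq_gamma} give
\begin{equation}\label{eq_P}
P_{k+1}-P_k\le\lambda_k(10DLr_k-\nu_k^2),\qquad|P_{k+1}-P_k|\le C\lambda_k(r_k+\nu_k).
\end{equation}
The first inequality says that agent $j$ can keep moving only if the others move. It is the analogue of \cite[Lem.~3.3]{anagnostides2022b}. From \eqref{eq_P} and $(P+h)^4\le P^4+4P^3h+8P^2h^2+3h^4$,
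\begin{equation}\label{eq_P4}
\tfrac14(P_{k+1}^4-P_k^4)\le\lambda_kP_k^3(Cr_k-\nu_k^2)+C\lambda_k^2P_k^2(r_k^2+\nu_k^2)+C\lambda_k^4.
\end{equation}

Let $\kappa\in(0,1]$ be small; the constants $C$ do not depend on it. By \eqref{eq_P}, the sequence $\sigma_k=\kappa P_k$ is admissible in Lemma \ref{lem_master}. Fix $u_i\in\Omega_i$, apply that lemma to every agent $i\ne j$, and let $\tilde E_k=\sum_{i\ne j}E_{i,k}+\frac14\kappa^2P_k^4$. We use \eqref{eq_mu}, \eqref{eq_P4} and $\kappa^2P_k^2\lambda_k\le\kappa^3P_k^3+\lambda_k^3$. For $k\ge k_0$, we obtain
\[
\lambda_k\sum_{i\ne j}\ip{g_i^k}{x_i^k-u_i}\le\tilde E_k-\tilde E_{k+1}-\lambda_k\Delta_k+C\lambda_k^4,
\]
where
\[
\Delta_k=c_1\kappa P_kr_k^2+\kappa^2P_k^3\nu_k^2-C\kappa^2P_k^3r_k-C\kappa^3P_k^3(r_k^2+\nu_k^2).
\]
By Young's inequality, the third term is at most $\frac12c_1\kappa P_kr_k^2+C\kappa^3P_k^5$ in absolute value. Since $P_k^5\le CP_k^3\nu_k^2$ and $P_k^3\le CP_k$,
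\[
\Delta_k\ge\big(\tfrac12c_1\kappa-C\kappa^3\big)P_kr_k^2+\big(\kappa^2-C\kappa^3\big)P_k^3\nu_k^2.
\]
Fix $\kappa$ so that both coefficients are positive. Then $\Delta_k\ge c\gap_j(\bs x^k)^5$ for some $c>0$.

Lemma \ref{lem_seq}(i) and maximization over each $u_i$ now give \eqref{eq_two} with $\gap_j^5$ in place of $\gap^5$. Theorem \ref{theo_one}, summed over $i\ne j$, gives \eqref{eq_two} with $\sum_{i\ne j}\gap_i^3$ in place of $\gap^5$. The gaps are bounded, so $\gap^5\le C(\gap_j^5+\sum_{i\ne j}\gap_i^3)$. Averaging the two bounds proves \eqref{eq_two}.

If $\sum_{i\ne j}W_i^K$ does not tend to $-\infty$, then $\sum_k\lambda_k\gap(\bs x^k)^5<\infty$, and $\gap(\bs x^k)\to0$ by \eqref{eq_lip} and Lemma \ref{lem_seq}(ii). Since $\gap$ is continuous and $\bs\Omega$ is compact, $\bs x^k$ approaches the set of its zeros.
\end{proof}

With a constant step size $\lambda\le1$, Lemma \ref{lem_master} holds with $k_0=1$, because $\lambda_{k+1}=\lambda_k$. Summing the same inequalities directly, in place of Lemma \ref{lem_seq}(i), gives the bound in Remark \ref{rem_const}.

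\begin{proof}[Proof of Theorem \ref{theo_sum}]
Apply Lemma \ref{lem_master} to every agent, with the constant sequence $\sigma_k=\kappa$. By \eqref{eq_mu},
\[
\sum_{i\in\mc I}\big(c_1\kappa\rho_{i,k}^2-76\kappa^3\mu_{i,k}^2\big)\ge(c_1\kappa-304L^2\kappa^3)\sum_{i\in\mc I}\rho_{i,k}^2.
\]
For small $\kappa$, this is at least $c\gap(\bs x^k)^2$ by Lemma \ref{lem_res}(ii). Lemma \ref{lem_seq}(i) concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{theo_imp}}\label{app_imp}

\begin{proof}
Choose the origin, orthonormal coordinates and $r>0$ such that $\Omega$ contains all the points $(\xi,\eta,0)$ with $\xi\in\RR$, $\eta\in\RR^2$, $|\xi|\le r$ and $\norm\eta\le r$. Write $x^k=(\xi_k,\eta_k,\dots)$ and $g^k=(f_k,h_k,0)$. As the algorithm is deterministic, we may define $g^k$ in terms of $x^k$. For $b\in\{-r,r\}$, we have
\[
R^k\ge\Lambda_k(b):=\sum_{t\le k}f_t(\xi_t-b)+\sum_{t\le k}\ip{h_t}{\eta_t}+r\Big\|\sum_{t\le k}h_t\Big\|.
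\]
We construct the sequence in stages $l=1,2,\dots$, each with two parts.

In the first part, $f_k=0$, and $h_k$ is a vector of norm $\lambda_k$ that is orthogonal to $\sum_{t<k}h_t$ and satisfies $\ip{h_k}{\eta_k}\ge0$. Then $\Lambda_k(r)$ and $\Lambda_k(-r)$ are nondecreasing. Since $\sum_k\lambda_k^2=\infty$, both eventually exceed $l$, and the first part ends at that point.

Let $k'$ be the next round, and choose $b\in\{-r,r\}$ with $|\xi_{k'}-b|\ge r$. In the second part, $h_k=0$ and $f_k=\beta_k(\xi_k-b)$, with $\beta_{k'}=0$. Let $k''$ be the first round after $k'$ with $|\xi_{k''}-b|\le r/2$. For $k'\le k<k''$, set $\beta_{k+1}=\min\{1,\beta_k+\lambda_k\}$. For $k\ge k''$, set $\beta_{k+1}=\max\{0,\beta_k-\lambda_k\}$, and end the stage with the first such round in which $\beta_k=0$. In each round of this part, $\Lambda_k(b)$ increases by $\beta_k(\xi_k-b)^2\ge0$. The round $k''$ is finite, because otherwise the regret would grow linearly.

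We have $\norm{g^k}\le\max\{1,D\}$. The regret is nonnegative in the first part of stage $1$. It is at least $l$ from the end of the first part of stage $l$ to the end of the first part of stage $l+1$. Hence $R^K\ge0$ for all $K$ and $R^K\to\infty$. In every stage $|\xi_{k''}-\xi_{k'}|\ge r/2$, so $(x^k)$ does not converge.

Suppose now that $\norm{x^{k+1}-x^k}\le v\lambda_k$. Since $g^k=0$ in the first and last round of each second part, $\norm{g^{k+1}-g^k}\le(2+D+v)\lambda_k$ for all $k$. Moreover, $v\sum_{k'\le k<k''}\lambda_k\ge r/2$, so $\beta_{k''}\ge\min\{1,r/(2v)\}$. By the minimality of $k''$, $|\xi_{k''}-b|\ge r/2-v\lambda_{k''-1}$. The gap in round $k''$ is at least $\beta_{k''}(\xi_{k''}-b)^2$, which stays bounded away from zero in all late stages.
\end{proof}

\begin{thebibliography}{99}
\bibitem{cesa2006} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
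\bibitem{zinkevich2003} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{mertikopoulos2018} P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, ``Cycles in adversarial regularized learning,'' in \emph{SODA}, 2018.
\bibitem{hart2003} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{American Economic Review}, vol.~93, 2003.
\bibitem{kleinberg2011} R. Kleinberg, K. Ligett, G. Piliouras, and \'E. Tardos, ``Beyond the Nash equilibrium barrier,'' in \emph{Innovations in Computer Science}, 2011.
\bibitem{bowling2004} M. Bowling, ``Convergence and no-regret in multiagent learning,'' in \emph{Advances in Neural Information Processing Systems 17 (NIPS 2004)}, pp.~209--216.
\bibitem{rakhlin2013} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' in \emph{NIPS}, 2013.
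\bibitem{syrgkanis2015} V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, ``Fast convergence of regularized learning in games,'' in \emph{NIPS}, 2015.
\bibitem{hsieh2021} Y.-G. Hsieh, K. Antonakopoulos, and P. Mertikopoulos, ``Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium,'' in \emph{COLT}, 2021.
\bibitem{cai2023} Y. Cai and W. Zheng, ``Doubly optimal no-regret learning in monotone games,'' in \emph{ICML}, 2023.
\bibitem{anagnostides2022a} I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm, ``On last-iterate convergence beyond zero-sum games,'' in \emph{ICML}, 2022, arXiv:2203.12056.
\bibitem{anagnostides2022b} I. Anagnostides, G. Farina, I. Panageas, and T. Sandholm, ``Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games,'' in \emph{NeurIPS}, 2022, arXiv:2203.12074.
\bibitem{malitsky2020} Y. Malitsky, ``Golden ratio algorithms for variational inequalities,'' \emph{Mathematical Programming}, vol.~184, 2020.
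\bibitem{franci2020} B. Franci and S. Grammatico, ``A game-theoretic approach for generative adversarial networks,'' arXiv:2003.13637, 2020.
\bibitem{harsanyi1973} J. C. Harsanyi, ``Oddness of the number of equilibrium points: A new proof,'' \emph{International Journal of Game Theory}, vol.~2, 1973.
\bibitem{bauschke2011} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{fukushima1992} M. Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Mathematical Programming}, vol.~53, 1992.
\end{thebibliography}

\end{document}
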